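\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tvu}{\mathbf{u}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\prt}{\mathit{par}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\derive}{\mathrel{\texttt{:-}}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\val}{\mathit{val}}
\newcommand{\idx}{\mathit{idx}}
\newcommand{\asg}{\mathit{asg}}
\newcommand{\sat}{\mathit{saturate}}
\newcommand{\pass}{\mathit{pass}}

\title{Encoding Preferred Semantics in Answer Set Programming\\
with Half the Grounding Exponent}
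\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abstract dialectical frameworks (ADFs) and GRAPPA generalize Dung's
argumentation frameworks by attaching an acceptance condition to every
statement. Brewka et al.\ translated both formalisms into answer set programs
of polynomial size. The cost reappears during grounding, where a statement with
$k$ parents gives rise to $4^k$ rule instances. Truth tables, normal forms and
decision diagrams lower this only to about $2^k$ in the worst case. We encode
the preferred semantics of an arbitrary ADF $D$ with at most $k$ parents per
statement by a disjunctive program of polynomial size whose grounding has size
$O(k^4\,2^{k/2}\,\|D\|)$. The program uses integer intervals and arithmetic,
predicates of arity at most two, and at most one variable per rule. We prove
that the exponent $k/2$ is optimal among guess-and-check encodings that use
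acceptance conditions as black boxes. For the admissible, complete, grounded
and stable semantics we obtain normal programs with the same exponent, given a
database that is precomputed in time $5^k\|D\|^{O(1)}$. The upper bounds carry
over to GRAPPA up to polynomial factors. All results are asymptotic; we report
no implementation.
\end{abstract}

\section{Introduction}

Many formal models of argumentation build on the frameworks of \citet{Dung95},
in which attack is the only relation between arguments. Abstract dialectical
frameworks (ADFs) \citep{BW10,BESWW13} let the status of a statement be any
Boolean function of its parents, and GRAPPA \citep{BW14} specifies such
functions by arithmetic conditions on edge labels. ADFs also coincide with
Boolean networks, their preferred interpretations being the minimal trap spaces
\citep{HKL24}. The preferred semantics is the hardest of the standard ones:
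skeptical reasoning under it is complete for the third level of the polynomial
hierarchy \citep{SW15}.

\citet{BDHLW20} showed that one call to a solver for Answer Set Programming
(ASP) is nevertheless enough. For each of five semantics they construct a
program of polynomial size and bounded predicate arity whose answer sets
correspond to the interpretations of a given ADF. Following \citet{BMW16}, they
delegate an NP-hard subtask to long rule bodies. A solver works on the
grounding, however, and the long rules for a statement with $k$ parents have
$4^k$ instances.

Other approaches meet a similar obstacle. The \texttt{DIAMOND} systems tabulate
acceptance conditions, which is why \texttt{goDIAMOND} is limited to 31 parents
per statement \citep[Section~5]{BDHLW20}. Encodings of trap spaces use prime
implicants \citep{KBS15}, or the formula itself if it is \emph{safe} and a
disjunctive normal form otherwise \citep{TBPS24,KTPM25}. Binary decision
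diagrams are used by \citet{EGRW22} and \citet{TBP24}. But parity needs
$2^{k-1}$ terms in disjunctive normal form, and there are explicit functions
whose read-once decision diagrams have $2^{k-o(k)}$ nodes \citep{SZ96}. Rule
decomposition \citep{lpopt} and methods for nearly bipolar ADFs \citep{LMNWW18}
exploit structure that a condition need not have. To our knowledge, no encoding
of the preferred semantics of arbitrary ADFs with ground size
$(2-\varepsilon)^k\|D\|^{O(1)}$ was known. Here $k$ is the largest number of
parents of a statement and $\|D\|$ is the size of the ADF.

In this paper we halve the exponent. More specifically, we prove the following.
\begin{itemize}
\item The preferred semantics has a disjunctive encoding that is computed in
polynomial time and has ground size $O(k^4 2^{k/2}\|D\|)$
(Proposition~\ref{prop:prf}). It needs one solver call, no preprocessing, and
no assumption on the acceptance conditions.
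\item If a guess-and-check encoding of the preferred semantics uses acceptance
conditions as black boxes, guesses $a\ge1$ bits, and evaluates the conditions
$q\ge1$ times per check, then $aq>2^{k-2}$ on some graph with $k+1$ statements
(Proposition~\ref{prop:lower}). So $k/2$ is the optimal exponent in this model.
\item The admissible, complete, grounded and stable semantics have normal
encodings of ground size $2^{k/2}\|D\|^{O(1)}$, once each acceptance condition
has been preprocessed in time $5^k\|D\|^{O(1)}$ (Proposition~\ref{prop:normal}).
\item The upper bounds extend to GRAPPA, up to polynomial factors and without
aggregates (Proposition~\ref{prop:grappa}).
\end{itemize}
Our programs differ from those of \citet{BDHLW20} in two further respects. They
use integer intervals and so have exponentially many ground atoms, although
their arity is bounded. The lower bound shows that a black-box encoding has to
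guess exponentially many bits to improve on the exponent $k$. Also, several
answer sets may represent the same interpretation, so that enumeration without
repetitions requires projection.

The idea is to let the program guess about $2^{k/2}$ implicants of an
acceptance condition, from which every implicant can be derived in about
$2^{k/2}$ steps. The greedy choice of these implicants adapts the lists of
empty or sparse rectangles that \citet{LW17} and \citet{CKL18} use for
matrix-vector multiplication; such lists also occur in recent work on CNF
encodings \citep{KPS26}. In the cell probe bounds of the first two papers
computation is free, whereas we pay for every step. We therefore cover subcubes
of all dimensions at once. Guessing advice at the existential level goes back
to \citet{KL80}. For advice that supports nondeterministic proofs, as ours
does, the known general argument costs one more quantifier \citep{Yap83}. We
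avoid this by giving a short refutation of inadequate advice, based on the
hashing lemma of \citet{Sipser83}. The Merlin--Arthur protocol of
\citet{Williams16} for unsatisfiability of formulas also has exponent $k/2$,
but its random challenge follows the proof and would again add a quantifier.

\section{Background}

\paragraph{ADFs.}
An ADF is a pair $D=(S,\{\varphi_s\}_{s\in S})$, where $\varphi_s$ is a Boolean
formula or circuit over a set $\prt(s)\subseteq S$ of parents. A condition may
ignore some of its parents, so we assume $k_s:=|\prt(s)|\ge1$. We write
$|\varphi_s|$ for the number of inputs and gates of $\varphi_s$, and put
$\|D\|=\sum_s|\varphi_s|$, $n=|S|$ and $k=\max_s k_s$.

An \emph{interpretation} is a map $v:S\to\{0,1,\tvu\}$. We write $v\le_i v'$ if
$v'$ agrees with $v$ wherever $v$ is not $\tvu$, and $[v]_2$ for the set of
two-valued $w$ with $v\le_i w$. The operator $\Gamma_D$ has $\Gamma_D(v)(s)=b$,
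for $b\in\{0,1\}$, if $w(\varphi_s)=b$ for all $w\in[v]_2$. If there is no such
$b$, then $\Gamma_D(v)(s)=\tvu$.

We call $v$ \emph{admissible} if $v\le_i\Gamma_D(v)$, \emph{complete} if
$v=\Gamma_D(v)$, and \emph{preferred} if it is $\le_i$-maximal among the
admissible interpretations. The \emph{grounded} interpretation is the least
complete one. As $\Gamma_D$ is monotone, it is reached by at most $n$
applications of $\Gamma_D$ to the interpretation $v_\tvu$ that is $\tvu$
everywhere. A \emph{model} is a two-valued complete interpretation. For a model
$v$, the reduct $D^v$ arises by deleting the statements that are false in $v$
and replacing them by $\bot$ in the remaining conditions. The model is
\emph{stable} if the grounded interpretation of $D^v$ is true everywhere. The
resulting sets of interpretations are $\adm(D)$, $\com(D)$, $\prf(D)$,
$\grd(D)$ and $\stb(D)$.

\paragraph{GRAPPA.}
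A GRAPPA instance $G$ is a directed graph with labelled edges and an
\emph{acceptance pattern} at every node. A pattern is a Boolean combination of
linear comparisons. Its terms are counts, sums, minima and maxima, taken over
the labels of all incoming edges or of those whose source is true; see
\citet{BW14}. A two-valued interpretation thus gives every pattern a truth
value. The operator $\Gamma_G$ is defined from these values in the same way as
$\Gamma_D$, and so are the semantics based on it.

\paragraph{ASP.}
A program $\pi$ consists of rules
$a_1\vee\dots\vee a_h\derive b_1,\dots,b_i,\naf b_{i+1},\dots,\naf b_j$, and is
\emph{normal} if $h\le1$ in all of them. A set $M$ of ground atoms is an
\emph{answer set} if it is a minimal model of the reduct of the grounding of
$\pi$ with respect to $M$ \citep{GL91}. We write $\AS(\pi)$ for the set of
answer sets.

We use two standard features of grounders: arithmetic terms, and intervals such
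as $\idx(B,0..7)$, which abbreviates eight facts. Integers are written in
binary. Every variable in our programs is bound by the predicate $\idx$, which
is defined by facts. The grounding substitutes the values allowed by these
facts and evaluates the arithmetic. The \emph{ground size} is the total number
of atom occurrences in the result, not just the number of rules.

\paragraph{Complexity.}
Deciding whether $v\in\prf(D)$ is $\Pi_2^P$-complete \citep{SW15}, while the
existence of an answer set of a ground disjunctive program is
$\Sigma_2^P$-complete \citep{EG95}. Hence the preferred semantics has a
polynomial-time translation into ground programs only if the polynomial
hierarchy collapses. Non-ground programs of bounded arity, with all constants
listed explicitly, reach one level higher \citep{EFFW07}. For the other four
semantics, the quantified formulas of \citet{DWW15} and the technique of
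\citet{EG95} give ground disjunctive programs of polynomial size. For these
semantics the question is therefore how small a \emph{normal} program can be.

\section{ADF encodings}

Our notion of correctness is that of \citet{BDHLW20}.

\begin{definition}
An interpretation $v$ and a set $M$ of atoms \emph{correspond} if
$\asg(s,x)\in M$ holds exactly when $v(s)=x$. We write
$\sigma(D)\cong\AS(\pi)$ if every member of either set corresponds to some
member of the other.
\end{definition}

A \emph{cube} is a vector $F\in\{0,1,\tvu\}^k$, identified with its set of
two-valued completions. Its \emph{free} positions are those holding $\tvu$, and
their number is its \emph{dimension}. Cubes of dimension $0$ are \emph{points}.
Setting one free position to $0$ and to $1$ gives the two \emph{halves} of $F$
at that position. A cube is an \emph{implicant} of a function $f$ if $f$ is
true at all its points. Let $v|_s$ be the restriction of $v$ to $\prt(s)$, and
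let $f_{s,1}=\varphi_s$ and $f_{s,0}=\neg\varphi_s$. For $b\in\{0,1\}$ we then
have
\begin{equation}\label{eq:imp}
\Gamma_D(v)(s)=b\quad\text{iff}\quad v|_s\text{ is an implicant of }f_{s,b}.
\end{equation}

A saturation encoding guesses $v$ and verifies that no second guess refutes it.
To refute maximality, the second guess has to exhibit some $v'>_i v$ and
\emph{prove} that certain cubes are implicants. The obvious proof lists up to
$2^k$ points. We shorten it with the help of advice that is guessed along with
$v$. Since the advice may be wrong, every implicant must have a short proof
under \emph{every} advice. For \emph{some} advice, no other cube may have one.

\subsection{Certificates for implicants}\label{sec:cert}

In this subsection and the next, fix $k\ge1$ and a function
$f:\{0,1\}^k\to\{0,1\}$, and put $t=2^{\lceil k/2\rceil}$.

A \emph{library} is any set $\CC$ of cubes. A cube is \emph{covered} if it is
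contained in a single member of $\CC$, and \emph{open} otherwise. Let $O_j(F)$
be the set of open subcubes of $F$ of dimension $j$. A cube $F$ of dimension
$d$ is \emph{$\theta$-light} if
\[
|O_j(F)|\le\theta\binom dj\qquad\text{for all }0\le j\le d .
\]

\begin{lemma}\label{lem:library}
There is a library of at most $kt$ implicants for which every implicant is
$t$-light. It can be computed from the truth table of $f$ in time
$5^k k^{O(1)}$.
\end{lemma}

\begin{proof}
Start with $\CC=\emptyset$ and go through the implicants in any order. If the
current implicant $F$, of dimension $d$, is not $t$-light, add it to $\CC$ and
charge the addition to some $j$ with $|O_j(F)|>t\binom dj$. Afterwards $F$ has
no open subcubes. Additions preserve lightness, so in the end all implicants
are $t$-light.

Consider an addition charged to $j$. The cube $F$ has $2^{d-j}\binom dj$
subcubes of dimension $j$. Hence $2^{d-j}>t$, and so $d-j>k/2$. This gives
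$j<k$ and
\[
\binom kj\Big/\binom dj=\prod_{i=0}^{j-1}\frac{k-i}{d-i}\le 2^j .
\]
The addition therefore covers more than $t\,2^{-j}\binom kj$ cubes of dimension
$j$ that were open before. There are $2^{k-j}\binom kj$ cubes of this dimension
altogether. So at most $2^k/t\le t$ additions are charged to each $j$.

To run the procedure, keep a table of the covered cubes and scan the subcubes
of each cube $F$ a constant number of times. There are $5^k$ pairs of cubes
$G\subseteq F$.
\end{proof}

A \emph{derivation} is a set of cubes in which every member is covered, or is a
point at which $f$ is true, or has both its halves at some position in the set.
It is a derivation \emph{of} each of its members. If $\CC$ consists of
implicants, then so does every derivation, by induction on the dimension.

\begin{lemma}\label{lem:derivation}
For any library, every $\theta$-light implicant $F$ has a derivation with at
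most $1+2k\theta$ members.
\end{lemma}

\begin{proof}
Order the $d$ free positions of $F$ uniformly at random. Grow a binary tree
from $F$ by splitting every open node of positive dimension at its first free
position in this order. Each leaf is covered or is a point of $F$, so the nodes
form a derivation. A split node of dimension $j$ is a member of $O_j(F)$ whose
free positions are the last $j$ in the order. A given member of $O_j(F)$ has
this property with probability $1/\binom dj$. The expected number of split
nodes is thus at most $d\theta\le k\theta$, and some order attains this bound.
A tree with $m$ split nodes has $1+2m$ nodes.
\end{proof}

\begin{example}
Let $4$ divide $k$, and let $f$ be true if at least $k/4$ inputs are. There are
$\binom{k}{k/4}\approx2^{0.81k}$ prime implicants, each with $2^{3k/4}$ points.
Both storing the prime implicants and checking one of them pointwise cost far
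more than $2^{k/2}$. By Lemmas~\ref{lem:library} and~\ref{lem:derivation}, a
library of $O(k2^{k/2})$ implicants lets us derive any implicant in
$O(k2^{k/2})$ steps.\hfill$\diamond$
\end{example}

A guessed library may leave some implicant without a short derivation, and we
need to expose this cheaply. Listing many open subcubes will not do, because
each of them has to be compared with the whole library. Hashing reduces the
list to $O(k)$ cubes.

Encode cubes injectively as vectors in $\mathrm{GF}(2)^{2k}$. Put $r=3k$, and
let $H_1,\dots,H_r$ be $2k\times2k$ matrices over $\mathrm{GF}(2)$. For
$j\le d\le k$, let $e(d,j)$ be the least $e$ with $2^e\ge2t\binom dj$. Then
$2^{e(d,j)}<4t\binom dj$. Also $e(d,j)\le2k$, since $t\le2^k$ and
$\binom dj\le2^{k-1}$.

A \emph{collision} in a cube $F$ of dimension $d$ consists of open subcubes
$G_0,\dots,G_r$ of $F$, all of the same dimension $j$, such that for
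$i=1,\dots,r$ we have $G_i\ne G_0$, and $H_iG_i$ agrees with $H_iG_0$ in the
first $e(d,j)$ coordinates. The next lemma is the argument of \citet{Sipser83}
in our setting.

\begin{lemma}\label{lem:hash}
Fix a library.
\begin{enumerate}
\item[(a)] For all matrices, every cube without a collision is $12kt$-light.
\item[(b)] There are matrices for which no $t$-light cube has a collision.
\end{enumerate}
\end{lemma}

\begin{proof}
For $G\in O_j(F)$, call the first $e(d,j)$ coordinates of $H_iG$ the $i$-th
hash of $G$.

(a) If $F$ has no collision, then each $G\in O_j(F)$ has an index $i$ such that
no other member of $O_j(F)$ shares its $i$-th hash. This index and this hash
determine $G$. Hence $|O_j(F)|\le r2^{e(d,j)}\le12kt\binom dj$.

(b) Choose the matrices independently and uniformly. Let $F$ be $t$-light and
$G_0\in O_j(F)$. Two distinct cubes have the same $i$-th hash with probability
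$2^{-e(d,j)}$. So another member of $O_j(F)$ shares the $i$-th hash of $G_0$
with probability at most $t\binom dj2^{-e(d,j)}\le1/2$. This happens for all
$i$ with probability at most $2^{-r}=8^{-k}$. There are at most $5^k$ pairs
$(F,G_0)$, so with positive probability it happens for none of them.
\end{proof}

Let $L=2^\ell$ be the least power of two with $L\ge51k^2t$. Thus
$L=O(k^22^{k/2})$ and $\ell=O(k)$.

\begin{definition}
An \emph{advice} consists of a library of at most $L$ cubes and matrices
$H_1,\dots,H_r$. A \emph{certificate} for a cube $F$ is a derivation, with at
most $L$ members, of a cube $F^*$ such that $F^*=F$ or $F^*$ has a collision.
\end{definition}

In the second case $F^*$ need not be related to $F$. Such a certificate rejects
the advice, and then counts as a certificate for every cube.

\begin{proposition}\label{prop:cert}
\begin{enumerate}
\item[(a)] Under every advice, every implicant of $f$ has a certificate.
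\item[(b)] Under some advice, only implicants of $f$ have certificates.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Lemmas~\ref{lem:hash}(a) and~\ref{lem:derivation}, an implicant without
a collision has a derivation with at most $1+24k^2t$ members. If no implicant
has a collision, we are done. Otherwise let $F^*$ be an implicant of least
dimension that has one. It has two distinct subcubes, so it is not a point. Its
halves at any free position are implicants of smaller dimension and hence have
no collision. Their two derivations, together with $F^*$, form a derivation
with at most $3+48k^2t\le L$ members. This is a certificate for every cube.

(b) Take the library of Lemma~\ref{lem:library} and the matrices that
Lemma~\ref{lem:hash}(b) provides for it. Every cube $F^*$ with a derivation is
an implicant. It is therefore $t$-light and has no collision. So a certificate
for $F$ must have $F^*=F$, and $F$ is an implicant.
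\end{proof}

\subsection{Checking certificates locally}\label{sec:local}

A member of a derivation refers to the library or to two other members.
Grounding these references directly would produce $L^2$ instances and undo the
saving. Instead we route the required cubes through a network.

Arrays are indexed by $\{0,\dots,L-1\}$. Let $N(I)$ consist of $I$ and the
indices $(I\pm2^i)\bmod L$ for $0\le i<\ell$, and put $m=5\ell$. A \emph{copy
chain} from $X^0$ to $X^m$ is a sequence of arrays $X^0,\dots,X^m$ in which
every entry $X^{p+1}[I]$ equals $X^p[J]$ for some $J\in N(I)$.

We use the following theorem of \citet{Benes65}. Every permutation of
$\{0,\dots,2^\ell-1\}$ is a composition of $2\ell-1$ permutations, each of
which changes at most one binary digit of its argument. The lemma below is the
usual extension from permutations to arbitrary maps \citep[cf.][]{Thompson78}.

\begin{lemma}\label{lem:copy}
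There is a copy chain from $X$ to $Y$ iff every entry of $Y$ occurs in $X$.
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, rearrange $Y$ into an array $Y'$ in which
all occurrences of each value form one run. Different runs have different
values. So $X$ can be permuted, in $2\ell-1$ steps, such that the first index
of each run holds the value of that run. Next, for $i=0,\dots,\ell-1$, let each
index whose offset within its run lies in $[2^i,2^{i+1})$ copy from the index
$2^i$ places earlier. This produces $Y'$. Another $2\ell-1$ steps permute $Y'$
into $Y$, and two idle steps complete the chain.
\end{proof}

We store advice and certificates in two arrays of records.
\begin{itemize}
\item A record of an \emph{advice array} holds $r$ matrices and an entry $C[I]$,
which is a cube or a blank. A blank contains no cube. The array represents the
advice formed by the non-blank entries and the matrices of record~$0$.
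\item A record of a \emph{witness array} holds a cube $E[I]$, cubes or blanks
$X_c^p[I]$ for $c\in\{1,2,3\}$ and $0\le p\le m$, and cubes $G_0,\dots,G_r$.
Only the cubes $G_0,\dots,G_r$ of record~$0$ are used.
\end{itemize}
Records have $O(k^3)$ bits. Here and below we decode bit strings in such a way
that every string denotes a legal value. A cube $F$ \emph{passes at} $I$ if the
following conditions hold.
\begin{enumerate}
\item[(T1)] $X_1^0[I]=C[I]$ and $X_2^0[I]=X_3^0[I]=E[I]$. For every $c$ and
every $p<m$ there is a $J\in N(I)$ with $X_c^{p+1}[I]=X_c^p[J]$.
\item[(T2)] $E[I]$ is contained in $X_1^m[I]$, or is a point at which $f$ is
true, or has $X_2^m[I]$ and $X_3^m[I]$ as its halves at some position.
\item[(T3)] Either $E[0]=F$, or $G_0,\dots,G_r$ satisfy the definition of a
collision in $E[0]$ with ``open'' replaced by ``not contained in $C[I]$''.
\end{enumerate}

\begin{lemma}\label{lem:local}
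For every advice array, $F$ has a certificate iff there is a witness array for
which $F$ passes at all indices. Passing at $I$ is decided by a circuit $K_f$
that does not depend on $I$ and reads only $F$ and the records with indices in
$N(I)\cup\{0\}$. It consists of one copy of a circuit for $f$ and of $O(k^3)$
further gates, which depend only on $k$ and can be constructed in time
$k^{O(1)}$.
\end{lemma}

\begin{proof}
Suppose that $F$ passes everywhere. By (T1), the three sequences are copy
chains starting from $C$, $E$ and $E$. By (T2), the entries of $E$ then form a
derivation. If $E[0]\ne F$, then (T3) says that no $C[I]$ contains any $G_i$,
so the $G_i$ form a collision in $E[0]$. In both cases $F$ has a certificate.

Conversely, list a certificate in $E$, with repetitions if needed and with
$E[0]=F^*$. Store the collision in record $0$ if $F^*\ne F$. By
Lemma~\ref{lem:copy}, the chains can deliver to each index the library member
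or the two halves that justify its entry.

Condition (T1) takes $O(k^2)$ comparisons of strings of $O(k)$ bits. Condition
(T2) takes one evaluation of $f$ and $O(k^2)$ gates. Condition (T3) takes
$O(k)$ containment tests, dimension counts and matrix-vector products, of
$O(k^2)$ gates each, and one lookup in the table of the $O(k^2)$ values
$e(d,j)$.
\end{proof}

\subsection{Saturation encoding for the preferred semantics}\label{sec:prf}

We organize the program into \emph{blocks}. A block $B$ has a length $L_B$ and
its own \emph{outer bits}, \emph{inner bits} and NAND gates. There is one copy
of each of them for every index $I<L_B$. The atom $\val_c(g,I)$ states that the
bit or gate $g$ has value $c\in\{0,1\}$ at index $I$. Outer bits make up the
first guess and inner bits the second.

The \emph{main block} has length $1$. Its outer bits encode an interpretation
$v$. Its inner bits encode an interpretation $v'$ and a two-valued
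interpretation $w$. With $O(\|D\|)$ gates it computes the following values.
\begin{itemize}
\item $\mathit{is}_{s,x}$ is true iff $v(s)=x$. It is computed from outer bits
only.
\item $\mathit{is2}_{s,b}$ is true iff $v'(s)=b$.
\item $\mathit{cm}$ is true iff $w\in[v]_2$ and $w(\varphi_s)\ne v(s)$ for some
$s$ with $v(s)\ne\tvu$.
\item $\mathit{gt}$ is true iff $v<_i v'$.
\end{itemize}

For each $s\in S$ and $b\in\{0,1\}$ there is a block $B_{s,b}$. It applies
Section~\ref{sec:local} to $f_{s,b}$, with $k_s$ in place of $k$, and its
length is the resulting number $L$. Its outer bits are those of an advice
record, and its inner bits are those of a witness record. Its gates are those
of $K_{f_{s,b}}$, with the input cube $v'|_s$ taken from the main block. We
call the output gate $\pass_{s,b}$.

Each input of a gate of $B$ is thus described by a pair $(g,\tau)$, where the
term $\tau$ is $0$, $I$ or $(I\pm2^i)\bmod L_B$. In the following modules, $B$
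ranges over the blocks and $c$ over $\{0,1\}$, and $I$ is the only ASP
variable. We begin with the indices and the two guesses:
\begin{align*}
\pi_{\mathit{idx}}&:=\{\,\idx(B,0..L_B-1).\,\},\\
\pi_{\mathit{guess}}&:=\{\,\val_c(x,I)\derive\idx(B,I),\naf\val_{1-c}(x,I).
  \mid x\text{ an outer bit of }B\,\},\\
\pi_{\mathit{guess2}}&:=\{\,\val_0(y,I)\vee\val_1(y,I)\derive\idx(B,I).
  \mid y\text{ an inner bit of }B\,\}.
\end{align*}
For every gate $g$ of $B$ with inputs $(g_1,\tau_1)$ and $(g_2,\tau_2)$, the
module $\pi_{\mathit{eval}}$ contains
\begin{align*}
\val_0(g,I)&\derive\idx(B,I),\val_1(g_1,\tau_1),\val_1(g_2,\tau_2).\\
\val_1(g,I)&\derive\idx(B,I),\val_0(g_1,\tau_1).\\
\val_1(g,I)&\derive\idx(B,I),\val_0(g_2,\tau_2).
\end{align*}
It also contains the rules $\asg(s,x)\derive\val_1(\mathit{is}_{s,x},0)$. The
next module derives $\sat$ when the second guess refutes neither the
admissibility nor the maximality of $v$:
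\begin{align*}
\pi_{\mathit{check}}:={}&\{\,\mathit{ok1}\derive\val_0(\mathit{cm},0).\quad
 \mathit{ok2}\derive\val_0(\mathit{gt},0).\quad
 \sat\derive\mathit{ok1},\mathit{ok2}.\,\}\ \cup\\
&\{\,\mathit{ok2}\derive\val_1(\mathit{is2}_{s,b},0),\idx(B_{s,b},I),
 \val_0(\pass_{s,b},I).\mid s\in S,\ b\in\{0,1\}\,\}.
\end{align*}
Finally we saturate the second guess, in the manner of \citet{EG95}:
\[
\pi_{\mathit{saturate}}:=\{\,\val_c(y,I)\derive\idx(B,I),\sat.
  \mid y\text{ an inner bit of }B\,\}.
\]
The encoding is
\[
\pi_{\prf}(D):=\pi_{\mathit{idx}}\cup\pi_{\mathit{guess}}\cup
\pi_{\mathit{guess2}}\cup\pi_{\mathit{eval}}\cup\pi_{\mathit{check}}\cup
\pi_{\mathit{saturate}}\cup\{\,\derive\naf\sat.\,\}.
\]

\begin{proposition}\label{prop:prf}
Let $D$ be an ADF. Then $\prf(D)\cong\AS(\pi_{\prf}(D))$. The program
$\pi_{\prf}(D)$ is computable in polynomial time, has predicates of arity at
most two, and has at most one variable per rule. Its ground size is
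\[
O\Big(\sum_{s\in S}2^{k_s/2}\,k_s^2\,\big(|\varphi_s|+k_s^3\big)\Big)
\;=\;O\big(k^4\,2^{k/2}\,\|D\|\big).
\]
\end{proposition}

\begin{proof}
Let $\xi$ and $\eta$ range over the valuations of all copies of the outer and
inner bits, respectively, viewed as sets of atoms. Let $P$ be the program
$\pi_{\mathit{idx}}\cup\pi_{\mathit{eval}}\cup\pi_{\mathit{check}}$, which has
neither negation nor disjunction. Let $M(\xi,\eta)$ be the least model of $P$
containing $\xi\cup\eta$. Let $M^\triangle(\xi)$ be the least model of $P$
containing $\xi$ and both atoms of every copy of an inner bit. Call $\xi$
\emph{successful} if $\sat\in M(\xi,\eta)$ for all $\eta$.

We first show that the answer sets are exactly the sets $M^\triangle(\xi)$ with
$\xi$ successful. Let $M$ be an answer set. Atoms of outer bits occur in heads
only in $\pi_{\mathit{guess}}$, so those in $M$ form a valuation $\xi$. The
constraint forces $\sat\in M$. The reduct is therefore equivalent to
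\[
R_\xi:=\xi\cup P\cup\pi_{\mathit{guess2}}\cup\pi_{\mathit{saturate}}.
\]
By $\pi_{\mathit{saturate}}$ we have $M\supseteq M^\triangle(\xi)$. Since
$M^\triangle(\xi)$ satisfies $R_\xi$, minimality gives $M=M^\triangle(\xi)$. If
$\sat\notin M(\xi,\eta)$ for some $\eta$, then $M(\xi,\eta)$ would be a model
of $R_\xi$ properly contained in $M$. So $\xi$ is successful.

Conversely, let $\xi$ be successful. Then $M^\triangle(\xi)$ contains $\sat$,
its reduct is equivalent to $R_\xi$, and it satisfies $R_\xi$. Every model of
$R_\xi$ contains $\xi$ and some $\eta$. It hence contains $\sat$, hence all
atoms of inner bits, and hence $M^\triangle(\xi)$. So $M^\triangle(\xi)$ is an
answer set. As the gates $\mathit{is}_{s,x}$ depend only on outer bits, it
corresponds to the interpretation $v$ encoded by $\xi$.

Next we describe the successful valuations. By induction on the depth of a
gate, $M(\xi,\eta)$ contains exactly the correct value of every gate at every
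index. Thus $\sat\in M(\xi,\eta)$ iff $\mathit{cm}$ is false and, in addition,
either $v<_iv'$ fails or there are $s$ and $b$ with $v'(s)=b$ such that $v'|_s$
does not pass at some index of $B_{s,b}$. The interpretations $w$ and $v'$ and
the witness arrays of the different blocks are chosen independently. By
Lemma~\ref{lem:local}, $\xi$ is therefore successful iff
\begin{enumerate}
\item[(i)] $v$ is admissible, and
\item[(ii)] for every $v'>_iv$ there are $s$ and $b\in\{0,1\}$ with $v'(s)=b$
such that $v'|_s$ has no certificate under the advice that $\xi$ gives to
$B_{s,b}$.
\end{enumerate}

Suppose that (i) and (ii) hold. By Proposition~\ref{prop:cert}(a), the cube in
(ii) is not an implicant of $f_{s,b}$. By \eqref{eq:imp}, no $v'>_iv$ is
admissible, and so $v\in\prf(D)$.

Now suppose that $v\in\prf(D)$. Let $\xi$ encode $v$ and give each block
$B_{s,b}$ the advice of Proposition~\ref{prop:cert}(b). Then (i) holds. No
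$v'>_iv$ is admissible, so for each such $v'$ there are $s$ and $b$ such that
$v'(s)=b$ and $v'|_s$ is not an implicant of $f_{s,b}$. This cube has no
certificate, and (ii) follows.

It remains to count. The main block contributes $O(\|D\|)$ rules with one
instance each. The block $B_{s,b}$ contributes $O(|\varphi_s|+k_s^3)$ rules,
each with $O(k_s^22^{k_s/2})$ instances. Every rule has at most four atoms, and
the integers have $O(k)$ bits. The simplified bound uses $k_s\le|\varphi_s|$.
\end{proof}

\begin{example}
Take the ADF with $\varphi_a=b\vee\neg b$, $\varphi_b=b$ and
$\varphi_c=c\to b$ from \citet{BDHLW20}, and write interpretations as triples.
If the first guess is $(1,\tvu,\tvu)$, the second guess can choose the
admissible interpretation $(1,0,\tvu)$. The cubes for $a$ and $b$ then have
certificates whatever the advice, so this first guess yields no answer set. If
the first guess is $(1,0,\tvu)$, the larger interpretations are $(1,0,0)$ and
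$(1,0,1)$. Each of them needs a certificate for $c$ on a cube that is not an
implicant. Under suitable advice there is none, and we obtain an answer
set.\hfill$\diamond$
\end{example}

Skeptical and credulous acceptance of $s$ under the preferred semantics thus
become skeptical and credulous reasoning about $\asg(s,1)$. The encoding can
also be mixed with earlier ones. The proof remains valid if $B_{s,b}$ is
replaced by any rules without negation and disjunction that derive
$\mathit{ok2}$, through fresh atoms, exactly when $v'(s)=b$ and $v'|_s$ is not
an implicant of $f_{s,b}$. So a small normal form or decision diagram can be
used for those statements that have one.

\subsection{Encodings for the admissible, complete, grounded and stable
semantics}\label{sec:normal}

A normal program has no second guess with which to challenge the advice. We
therefore compute the library of Lemma~\ref{lem:library} for each $f_{s,b}$
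beforehand, and supply the bits of the array $C$ as facts. This \emph{library
database} depends only on the individual conditions, and can be reused in any
ADF in which they occur.

We drop the matrices and the cubes $G_i$, and replace (T3) by $E[0]=F$. By the
proof of Lemma~\ref{lem:local}, a cube then passes everywhere for some witness
array iff it has a derivation with at most $L$ members. By
Lemmas~\ref{lem:library} and~\ref{lem:derivation}, this holds iff it is an
implicant.

For the grounded and stable semantics we use the familiar device of ranks. Let
$\rho$ map $S$ to integers of $\lceil\log_2(n+1)\rceil$ bits. The cube
$F^\rho_s$ over $\prt(s)$ has the entry $v(p)$ if $\rho(p)<\rho(s)$, and $\tvu$
otherwise. The cube $\hat F^\rho_s$ has the entry $v(p)$ if $\rho(p)<\rho(s)$
or $v(p)=0$, and $\tvu$ otherwise. Let (U) be the condition that, for every $s$
with $v(s)=\tvu$, the cube $v|_s$ contains a point where $\varphi_s$ is true
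and a point where it is false. The four semantics are then described by the
following table.
\begin{center}
\begin{tabular}{l|l|l}
$\sigma$ & side condition & implicant requirement\\\hline
$\adm$ & none & $v|_s$ is an implicant of $f_{s,b}$ whenever $v(s)=b\ne\tvu$\\
$\com$ & (U) & $v|_s$ is an implicant of $f_{s,b}$ whenever $v(s)=b\ne\tvu$\\
$\grd$ & (U) & $F^\rho_s$ is an implicant of $f_{s,b}$ whenever
 $v(s)=b\ne\tvu$\\
$\stb$ & $v$ is a model & $\hat F^\rho_s$ is an implicant of $f_{s,1}$ whenever
 $v(s)=1$
\end{tabular}
\end{center}

In $\pi_\sigma(D)$ all guessed bits are outer bits. The main block guesses $v$,
$\rho$, and two points per statement as witnesses for (U). It computes the
gates $\mathit{is}_{s,x}$, the cubes named in the table, and a gate
$\mathit{side}$ that checks the side condition, using the guessed points in the
case of (U). There is a block $B_{s,b}$ for all $s$ and $b$, except that we
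omit $b=0$ for $\stb$. It guesses a witness array and tests the cube of $s$.
The program consists of the library database, the modules
$\pi_{\mathit{idx}}$, $\pi_{\mathit{guess}}$ and $\pi_{\mathit{eval}}$ for
these blocks, and the constraints
\[
\derive\val_0(\mathit{side},0).\qquad\qquad
\derive\val_1(\mathit{is}_{s,b},0),\idx(B_{s,b},I),\val_0(\pass_{s,b},I).
\]

\begin{proposition}\label{prop:normal}
Let $D$ be an ADF and $\sigma\in\{\adm,\com,\grd,\stb\}$. Then $\pi_\sigma(D)$
is normal and $\sigma(D)\cong\AS(\pi_\sigma(D))$. Its ground size, including
the library database, is $O\big((k^42^{k/2}+\log n)\|D\|\big)$. The database is
computable in time $5^k\|D\|^{O(1)}$, and the rest of the program in polynomial
time.
\end{proposition}

\begin{proof}
Each valuation of the guessed bits determines all gates, and gives an answer
set iff it violates no constraint. There are no other answer sets. So it
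suffices to show that $v\in\sigma(D)$ iff the row for $\sigma$ holds for some
$\rho$. For $\adm$ and $\com$ this follows from \eqref{eq:imp}.

Let $g$ be the grounded interpretation, and put $g^i=\Gamma_D^i(v_\tvu)$.
Suppose that $v=g$. Then (U) holds. For $g(s)\ne\tvu$, let $\rho(s)$ be the
first $i$ with $g^i(s)\ne\tvu$; the other ranks are arbitrary. For such $s$ we
have $F^\rho_s=g^{\rho(s)-1}|_s$, which is an implicant of $f_{s,g(s)}$ by
\eqref{eq:imp}.

Conversely, suppose that the row for $\grd$ holds. Since
$v|_s\subseteq F^\rho_s$, the interpretation $v$ is complete, and so
$g\le_iv$. We show by induction on $\rho(s)$ that $g(s)=v(s)$ whenever
$v(s)\ne\tvu$. By the induction hypothesis $g|_s\subseteq F^\rho_s$. So $g|_s$
is an implicant of $f_{s,v(s)}$, and $g(s)=\Gamma_D(g)(s)=v(s)$. Hence $v=g$.

For $\stb$, let $v$ be a model. Apply the characterization of $\grd$ to the
interpretation of $D^v$ that is true everywhere; condition (U) is vacuous for
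it. A cube is an implicant of the condition of $s$ in $D^v$ iff its extension
by $0$ on the deleted parents is an implicant of $\varphi_s$. This gives the
last row.

The main block makes one comparison of ranks per parent of each statement, so
it has $O(\|D\|\log(n+1))$ gates. The other blocks are counted as in
Proposition~\ref{prop:prf}, and the database has $O(k_s^32^{k_s/2})$ facts for
the statement $s$. The time bound for the database is that of
Lemma~\ref{lem:library}.
\end{proof}

\section{GRAPPA encodings}

Since our encodings accept circuits as acceptance conditions, patterns need no
separate treatment. Let $G$ be a GRAPPA instance. The value of the pattern of
$s$ is a function of the truth values of the parents of $s$. Evaluating it
requires only counting, sums, minima, maxima, multiplications by constants and
comparisons of binary integers. We can thus construct a circuit $\varphi_s$ for
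this function in polynomial time. Let $D_G$ be the ADF with these conditions.
We take the stable models of $G$ to be those of $D_G$.

\begin{proposition}\label{prop:grappa}
Let $G$ be a GRAPPA instance of size $\|G\|$ and maximum in-degree $k$, and let
$\sigma\in\{\adm,\com,\prf,\grd,\stb\}$. Then
$\sigma(G)\cong\AS(\pi_\sigma(D_G))$, and $\pi_\sigma(D_G)$ is an
aggregate-free program of ground size $2^{k/2}\|G\|^{O(1)}$. For $\sigma=\prf$
it is computable in polynomial time. In the other cases it is normal and
computable in time $5^k\|G\|^{O(1)}$.
\end{proposition}

\begin{proof}
A pattern and its circuit agree on all two-valued interpretations, so
$\Gamma_G=\Gamma_{D_G}$ and $\sigma(G)=\sigma(D_G)$. The ADF $D_G$ has size
$\|G\|^{O(1)}$ and at most $\max(k,1)$ parents per statement. Apply
Propositions~\ref{prop:prf} and~\ref{prop:normal}.
\end{proof}

\section{Limits of black-box encodings}

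If $\Sigma_2^P=\Pi_2^P$, then saturation gives ground programs of polynomial
size for the preferred semantics. A superpolynomial lower bound for arbitrary
encodings would therefore separate these classes. We prove an unconditional
bound for encodings that, like ours, only evaluate the acceptance conditions.

\begin{definition}
Fix a set of statements and their parent sets. An \emph{observation} is a
triple $(s,w,b)$, where $w$ is a point over $\prt(s)$. It \emph{holds} in an
ADF if $w(\varphi_s)=b$. An \emph{objection} is a set of observations, and
holds if all of them do. An \emph{$(a,q)$-scheme} assigns to every
interpretation $v$ and every $\xi\in\{0,1\}^a$ a set of objections, each with
at most $q$ observations. For every ADF $D$ with the given parent sets, it must
satisfy the following: $v\in\prf(D)$ iff there is a $\xi$ such that no
objection assigned to $(v,\xi)$ holds in $D$.
\end{definition}

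Consider an encoding that guesses $v$ and $a$ further bits, and then requires a
circuit to accept for all values of a second guess. Suppose that the circuit
contains $q$ copies of acceptance conditions and otherwise depends only on the
graph. Take as objections the sets of evaluations made in its rejecting runs.
This is an $(a,q)$-scheme, because a run is the same in all ADFs in which its
evaluations have the same results. Evaluations carried out beforehand, for
instance to write a truth table, are added to $q$. The encoding of
\citet{BDHLW20} gives a scheme with $q=\sum_s2^{k_s}$. Ours gives one with
$a,q\le n\,2^{k/2}k^{O(1)}$.

For $k\ge2$, let $\mathcal G_k$ be the graph with statements $z,p_1,\dots,p_k$,
where $\prt(z)=\{p_1,\dots,p_k\}$ and $\prt(p_i)=\{p_i,z\}$. We combine a
simulation of $\forall\exists$-formulas by the preferred semantics, in the
style of \citet{SW15}, with the limit argument of \citet{HJP95} for circuits of
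depth three.

\begin{proposition}\label{prop:lower}
Every $(a,q)$-scheme for $\mathcal G_k$ with $a,q\ge1$ satisfies $aq>2^{k-2}$.
\end{proposition}

\begin{proof}
Let $N=2^j$ be the least power of two with $N\ge2q$, so that $2\le N<4q$. If
$j>k$, then $2q>2^k$ and we are done. Otherwise partition $\{0,1\}^k$,
according to the first $k-j$ coordinates, into $R=2^{k-j}$ \emph{rows} of $N$
points each. For a set $A$ with at most one point in each row, let $D_A$ be the
ADF in which $\varphi_z$ is true exactly on $A$, and
\[
\varphi_{p_i}=p_i\oplus z\quad(i\le k-j),\qquad
\varphi_{p_i}=\neg p_i\quad(i>k-j).
\]

We claim that $v_\tvu\in\prf(D_A)$ iff $A$ meets every row. Let $v\ne v_\tvu$
be admissible. For $i>k-j$ we must have $v(p_i)=\tvu$. For $i\le k-j$, the
value $v(p_i)$ can differ from $\tvu$ only if $v(z)=0$. Hence $v(z)\ne\tvu$.
The cube $v|_z$ contains a whole row, and $\varphi_z$ is constant on this row.
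As $N\ge2$, the row has a point outside $A$, and so it misses $A$ altogether.
Conversely, if a row misses $A$, then setting $p_1,\dots,p_{k-j}$ according to
that row and $z$ to $0$ gives an admissible interpretation other than $v_\tvu$.
This proves the claim.

There are $N^R$ sets $A$ with exactly one point in each row. By the claim, some
$\xi$ serves a family $\mathcal F$ of at least $N^R/2^a$ of them. That is, no
objection assigned to $(v_\tvu,\xi)$ holds in any $D_A$ with $A\in\mathcal F$.

Assume that $|\mathcal F|>q^R$. Choose an inclusion-maximal set $Y$ that is
contained in more than $q^{R-|Y|}$ members of $\mathcal F$; the empty set has
this property. Then $Y$ has at most one point in each row. Moreover $|Y|<R$,
since a set of $R$ points lies in at most one member. By the claim
$v_\tvu\notin\prf(D_Y)$, so some objection assigned to $(v_\tvu,\xi)$ holds in
$D_Y$.

Let $Q$ be the set of points outside $Y$ at which this objection observes
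$\varphi_z$. Then $|Q|\le q$. By maximality of $Y$, each point of $Q$ lies in
at most $q^{R-|Y|-1}$ of the members that contain $Y$. Hence some
$A\in\mathcal F$ contains $Y$ and avoids $Q$. The objection then holds in $D_A$
as well, a contradiction.

It follows that $N^R/2^a\le q^R\le(N/2)^R$. Thus $a\ge R=2^k/N>2^k/(4q)$.
\end{proof}

In particular $\max(a,q)>2^{k/2-1}$, so on $\mathcal G_k$ the scheme behind
Proposition~\ref{prop:prf} is optimal up to a factor polynomial in $k$. A
scheme that guesses only polynomially many bits needs $2^k/k^{O(1)}$
evaluations. Note that the bound ranges over all acceptance conditions on the
graph, and that the conditions $\varphi_z$ in the proof may be exponentially
large. It does not apply to encodings that inspect the syntax of a condition or
adapt their guess to its size.

\section{Discussion}

We have shown that the preferred semantics of ADFs and GRAPPA can be handled by
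one solver call on a program whose grounding is, up to polynomial factors, the
square root of the size of the truth tables. Within the black-box model this
cannot be improved. The saving comes from using the first guess for a partial
compilation of the acceptance conditions, which the second guess can either use
or refute.

The polynomial factors in our bounds are large. At the in-degrees that current
systems handle they outweigh the saving, and we make no claim about running
times in practice. Reducing them is a precondition for an implementation.

Three further questions remain open. Can the advice be made canonical, so that
each preferred interpretation has exactly one answer set? Can the exponent for
normal programs with a precomputed database, to which
Proposition~\ref{prop:lower} does not apply, be lowered below $k/2$? And can an
encoding that looks inside the acceptance conditions beat $k/2$ for the
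preferred semantics on all formulas of polynomial size?

\begin{thebibliography}{99}\small

\bibitem[Bene\v{s}(1965)]{Benes65}
V.~E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone
Traffic}. Academic Press, 1965.

\bibitem[Bichler et~al.(2016a)]{BMW16}
M.~Bichler, M.~Morak, and S.~Woltran. The power of non-ground rules in answer
set programming. \emph{Theory and Practice of Logic Programming} 16, 2016.

\bibitem[Bichler et~al.(2016b)]{lpopt}
M.~Bichler, M.~Morak, and S.~Woltran. lpopt: A rule optimization tool for
answer set programming. In \emph{Proc.\ LOPSTR}, 2016.

\bibitem[Brewka et~al.(2020)]{BDHLW20}
G.~Brewka, M.~Diller, G.~Heissenberger, T.~Linsbichler, and S.~Woltran. Solving
advanced argumentation problems with answer set programming. \emph{Theory and
Practice of Logic Programming} 20, 2020. arXiv:1912.02734.

\bibitem[Brewka et~al.(2013)]{BESWW13}
G.~Brewka, S.~Ellmauthaler, H.~Strass, J.~P. Wallner, and S.~Woltran. Abstract
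dialectical frameworks revisited. In \emph{Proc.\ IJCAI}, 2013.

\bibitem[Brewka and Woltran(2010)]{BW10}
G.~Brewka and S.~Woltran. Abstract dialectical frameworks. In \emph{Proc.\ KR},
2010.

\bibitem[Brewka and Woltran(2014)]{BW14}
G.~Brewka and S.~Woltran. GRAPPA: A semantical framework for graph-based
argument processing. In \emph{Proc.\ ECAI}, 2014.

\bibitem[Chakraborty et~al.(2018)]{CKL18}
D.~Chakraborty, L.~Kamma, and K.~G. Larsen. Tight cell probe bounds for
succinct Boolean matrix-vector multiplication. In \emph{Proc.\ STOC}, 2018.
arXiv:1711.04467.

\bibitem[Diller et~al.(2015)]{DWW15}
M.~Diller, J.~P. Wallner, and S.~Woltran. Reasoning in abstract dialectical
frameworks using quantified Boolean formulas. \emph{Argument \& Computation} 6,
2015.

\bibitem[Dung(1995)]{Dung95}
P.~M. Dung. On the acceptability of arguments and its fundamental role in
nonmonotonic reasoning, logic programming and $n$-person games.
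\emph{Artificial Intelligence} 77, 1995.

\bibitem[Eiter et~al.(2007)]{EFFW07}
T.~Eiter, W.~Faber, M.~Fink, and S.~Woltran. Complexity results for answer set
programming with bounded predicate arities and implications. \emph{Annals of
Mathematics and Artificial Intelligence} 51, 2007.

\bibitem[Eiter and Gottlob(1995)]{EG95}
T.~Eiter and G.~Gottlob. On the computational cost of disjunctive logic
programming: Propositional case. \emph{Annals of Mathematics and Artificial
Intelligence} 15, 1995.

\bibitem[Ellmauthaler et~al.(2022)]{EGRW22}
S.~Ellmauthaler, S.~A. Gaggl, D.~Rusovac, and J.~P. Wallner. Representing
abstract dialectical frameworks with binary decision diagrams. In
\emph{Proc.\ LPNMR}, 2022.

\bibitem[Gelfond and Lifschitz(1991)]{GL91}
M.~Gelfond and V.~Lifschitz. Classical negation in logic programs and
disjunctive databases. \emph{New Generation Computing} 9, 1991.

\bibitem[H{\aa}stad et~al.(1995)]{HJP95}
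J.~H{\aa}stad, S.~Jukna, and P.~Pudl\'ak. Top-down lower bounds for depth-three
circuits. \emph{Computational Complexity} 5, 1995.

\bibitem[Heyninck et~al.(2024)]{HKL24}
J.~Heyninck, M.~Knorr, and J.~Leite. Abstract dialectical frameworks are
Boolean networks. arXiv:2407.02055, 2024.

\bibitem[Kabir et~al.(2025)]{KTPM25}
M.~Kabir, V.-G. Trinh, S.~Pastva, and K.~S. Meel. Scalable counting of minimal
trap spaces and fixed points in Boolean networks. arXiv:2506.06013, 2025.

\bibitem[Karp and Lipton(1980)]{KL80}
R.~M. Karp and R.~J. Lipton. Some connections between nonuniform and uniform
complexity classes. In \emph{Proc.\ STOC}, 1980.

\bibitem[Klarner et~al.(2015)]{KBS15}
H.~Klarner, A.~Bockmayr, and H.~Siebert. Computing maximal and minimal trap
spaces of Boolean networks. \emph{Natural Computing} 14, 2015.

\bibitem[Krapivin et~al.(2026)]{KPS26}
A.~Krapivin, B.~Przybocki, and B.~Subercaseaux. The CNF encoding complexity of
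Boolean functions. arXiv:2611.05614, 2026.

\bibitem[Larsen and Williams(2017)]{LW17}
K.~G. Larsen and R.~Williams. Faster online matrix-vector multiplication. In
\emph{Proc.\ SODA}, 2017.

\bibitem[Linsbichler et~al.(2018)]{LMNWW18}
T.~Linsbichler, M.~Maratea, A.~Niskanen, J.~P. Wallner, and S.~Woltran. Novel
algorithms for abstract dialectical frameworks based on complexity analysis of
subclasses and SAT solving. In \emph{Proc.\ IJCAI}, 2018.

\bibitem[Savick\'y and \v{Z}\'ak(1996)]{SZ96}
P.~Savick\'y and S.~\v{Z}\'ak. A large lower bound for 1-branching programs.
ECCC report TR96-036, 1996.

\bibitem[Sipser(1983)]{Sipser83}
M.~Sipser. A complexity theoretic approach to randomness. In \emph{Proc.\ STOC},
1983.

\bibitem[Strass and Wallner(2015)]{SW15}
H.~Strass and J.~P. Wallner. Analyzing the computational complexity of abstract
dialectical frameworks via approximation fixpoint theory. \emph{Artificial
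Intelligence} 226, 2015.

\bibitem[Thompson(1978)]{Thompson78}
C.~D. Thompson. Generalized connection networks for parallel processor
intercommunication. \emph{IEEE Transactions on Computers} C-27, 1978.

\bibitem[Trinh et~al.(2024a)]{TBPS24}
V.-G. Trinh, B.~Benhamou, S.~Pastva, and S.~Soliman. Scalable enumeration of
trap spaces in Boolean networks via answer set programming. In
\emph{Proc.\ AAAI}, 2024.

\bibitem[Trinh et~al.(2024b)]{TBP24}
V.-G. Trinh, B.~Benhamou, and L.~Paulev\'e. mpbn: a simple tool for efficient
edition and analysis of elementary properties of Boolean networks.
arXiv:2403.06255, 2024.

\bibitem[Williams(2016)]{Williams16}
R.~Williams. Strong ETH breaks with Merlin and Arthur: Short non-interactive
proofs of batch evaluation. In \emph{Proc.\ CCC}, 2016.

\bibitem[Yap(1983)]{Yap83}
C.~K. Yap. Some consequences of non-uniform conditions on uniform classes.
\emph{Theoretical Computer Science} 26, 1983.

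\end{thebibliography}
\end{document}
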